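# On the Converse of the PAC-Bayesian Theorem for Structured Output Ensemble Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian guarantees for majority votes, the C-bound among them, are usually obtained by bounding the risk by the expected loss of $k$ voters drawn from the posterior. This paper proves that the method is complete. An oracle bound between two bounded statistics of the vote can be certified from data, simultaneously for all posteriors of bounded KL divergence and with a sample size independent of the output space, if and only if it can be proved to any given accuracy with a bounded number of voters. No regularity is assumed of the statistics, and the certificate may be any function of the data. A certificate that uses $m$ examples can be replaced by a loss on $\exp\exp O(m)$ voters, and this double exponential is optimal. For bounds at margin $\theta$ with input-dependent candidate outputs, $O(m/\theta^2)$ voters suffice, and the cost of the output space is the logarithm of a fractional covering number.

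## 1 Introduction

The PAC-Bayesian theorem (McAllester, 1999) controls quantities that are linear in the posterior. The risk of a weighted majority vote is not linear, and the standard remedy is to draw several voters at once. One voter gives the factor-two bound (Langford and Shawe-Taylor, 2003). Two voters give the C-bound (Lacasse et al., 2007; Germain et al., 2015) and the tandem bound (Masegosa et al., 2020). Larger tuples give margin bounds (Schapire et al., 1998) and the binomial bound (Lacasse et al., 2010).

Laviolette et al. (2014) carried this program over to structured outputs. They proposed a C-bound for a general margin, and a PAC-Bayesian theorem for its two moments in which the size of the output space does not appear. Their proof writes these moments as expectations over single voters and over pairs. That step is not available in general, because the margin contains a maximum (see Section 4). This raises a basic question. *Which statistics of a structured vote admit a PAC-Bayesian bound that is independent of the output space? Must they be expectations over tuples of voters, or can another argument reach further?*

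Other arguments exist, such as vector contraction (Maurer, 2016) and the bounds on deterministic risk of Leblanc and Germain (2025). Negative results are also known for specific problems: PAC-Bayesian analysis fails for thresholds (Livni and Moran, 2020), and uniform convergence fails for certain convex losses (Shalev-Shwartz et al., 2009; Feldman, 2016). We know of no earlier condition that is both necessary and sufficient.

We give such a condition. Theorem 2 shows that any certificate valid on a KL ball can be matched by a loss on tuples of voters, with no loss in the leading constant. The size of the tuples does not depend on the output space. Theorem 3 deduces that a bound independent of the output space exists exactly when the problem reduces, around the vote of the prior, to a multiclass problem with boundedly many classes. Theorem 4 shows that our number of voters has the optimal growth.

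The main new tool is a gluing lemma (Lemma 2). It assembles votes that a few voters cannot tell apart into posteriors that overfit any number of examples at a constant KL cost. Several of our ingredients are known:

- the duality between polynomial approximation and two-prior lower bounds (Lepski et al., 1999; Valiant and Valiant, 2011);
- the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012), which serves here as a finite form of the subsequence principle of Aldous (1977);
- weak regularity (Frieze and Kannan, 1999).

Section 2 recalls the method of tuples, and Section 3 proves its converse. Sections 4 and 5 specialize the results, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Ensemble Methods and Tuples of Voters

Let $\mathbf Y$ be a finite output space, $\mathbf A$ a finite set of *ballots*, and $\Delta(\mathbf A)$ the set of distributions on $\mathbf A$. A *voter* is a map $h:\mathbf X\to\Delta(\mathbf A)$. The input space $\mathbf X$ and the set of voters $\mathcal H$ are finite but arbitrarily large. Finiteness avoids measurability questions and only strengthens the converse. The *vote* of a distribution $\rho$ on $\mathcal H$ is
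$$p_\rho(x)=\mathbf E_{h\sim\rho}\,h(x)\in\Delta(\mathbf A).$$
Given scores $s:\mathbf A\times\mathbf Y\to\mathbb R$, the majority vote predicts an output of largest mean score. Its margin is
$$M(p,y)=\min_{c\ne y}\ \mathbf E_{a\sim p}\big[s(a,y)-s(a,c)\big].$$
The setting of Laviolette et al. (2014) is $\mathbf A=\mathbf Y$ and $s(a,c)=\langle Y(a),Y(c)\rangle$, for a unit-norm feature map $Y$.

A *statistic* is any function $\Phi:\Delta(\mathbf A)\times\mathbf Y\to[0,1]$. For a distribution $D$ on $\mathbf X\times\mathbf Y$, write $\Phi_D(\rho)=\mathbf E_{(x,y)\sim D}\,\Phi(p_\rho(x),y)$, and write $\Phi_S(\rho)$ for the mean over a sample $S$.

We study pairs $(\Phi,\Psi)$ of statistics, where $\Phi$ is the quantity to be controlled and $\Psi$ is the oracle bound that we hope to attain. The case $\Phi=\Psi$ covers the estimation of a moment of the margin. With $\Phi=\mathbf I[M\le0]$, the choice $\Psi=\mathbf I[M\le\theta]$ gives margin bounds. The choices $\Psi=(1-tM)^2$ give the C-bound, which is their best expectation over $t\geq0$. Bounded pairs such as the latter are first rescaled to $[0,1]$.

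For $g:\mathbf A^k\to\mathbb R$, let $g[p]=\mathbf E_{\mathbf a\sim p^k}\,g(\mathbf a)$. Let $\mathcal B(q,K)=\{p:\mathrm{KL}(p\|q)\le K\}$.

**Definition 1 (slack).** The slack of $(\Phi,\Psi)$ with $k$ voters is
$$\mathrm{Sl}_k(K)=\sup_{y,\,q}\ \min_{g:\mathbf A^k\to[0,1]}\ \sup_{p,p'\in\mathcal B(q,K)}\Big(\Phi(p,y)-g[p]+g[p']-\Psi(p',y)\Big)_+ .$$

The slack is nonincreasing in $k$ and nondecreasing in $K$. Adding the constant $\sup_p(\Phi(p,y)-g[p])$ to an optimal $g$ gives a loss $\ell:\mathbf A^k\to[-1,2]$ such that
$$\Phi(p,y)\ \le\ \ell[p]\ \le\ \Psi(p,y)+\mathrm{Sl}_k(K)\qquad\text{for all }p\in\mathcal B(q,K).\tag{1}$$
The loss may depend on $q$, which will be the vote of the prior. The following theorem is the standard argument, in our notation.

**Theorem 1 (the method of tuples).** *For any $D$, any prior $\pi$ on $\mathcal H$, any $k\ge1$, $K>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim D^m$, every $\rho$ with $\mathrm{KL}(\rho\|\pi)\le K$ satisfies*
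$$\Phi_D(\rho)\le\Psi_S(\rho)+\mathrm{Sl}_k(K)+3\sqrt{\frac{kK+\ln(1/\delta)}{2m}}.$$

*Proof.* For each $(x,y)$, take $\ell_{x,y}$ as in (1) with $q=p_\pi(x)$. By data processing, $p_\rho(x)\in\mathcal B(q,K)$.

The mean of $\ell_{x,y}$ under $h_1(x)\otimes\dots\otimes h_k(x)$ is a loss on $\mathcal H^k$ with values in $[-1,2]$. Its expectation under $\rho^k$ is $\ell_{x,y}[p_\rho(x)]$, and $\mathrm{KL}(\rho^k\|\pi^k)\le kK$. For a fixed $\lambda>0$, Hoeffding's lemma, Markov's inequality and the change of measure bound its generalization gap by $(kK+\ln(1/\delta))/\lambda+9\lambda/(8m)$. Choose the best $\lambda$ and apply (1). ∎

## 3 A General Converse for Majority Votes over Complex Outputs

### 3.1 Every Certificate Can Be Matched by Tuples of Voters

We place no restriction on the form of a bound or on the way it is proved.

**Definition 2 (certificate and excess).** Fix $\mathbf X,\mathcal H,\pi,m,K,\delta$. A *certificate* is a function $U(S,\rho)\ge0$ such that, for every $D$,
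$$\Pr_{S\sim D^m}\Big(\Phi_D(\rho)\le U(S,\rho)\text{ for all }\rho\in\mathcal B(\pi,K)\Big)\ge1-\delta.$$
The *excess* of $(\Phi,\Psi)$ is
$$\mathrm{Exc}_m(K,\delta)=\sup_{\mathbf X,\mathcal H,\pi}\ \inf_U\ \sup_{D,\ \rho\in\mathcal B(\pi,K)}\Big(\mathbf E_{S\sim D^m}U(S,\rho)-\Psi_D(\rho)\Big)_+ .$$

A certificate may depend arbitrarily on the voters and the prior. Its tightness is measured only on posteriors fixed before the sample is drawn. Theorem 1 gives
$$\mathrm{Exc}_m(K,\delta)\le\mathrm{Sl}_k(K)+3\sqrt{\frac{kK+\ln(1/\delta)}{2m}} .$$
Our main result is the reverse inequality.

**Theorem 2 (converse).** *There is an absolute constant $c_0$ such that, for every pair $(\Phi,\Psi)$, every $m\ge1$, $K>0$ and $\delta,\eta\in(0,1)$,*
$$\mathrm{Sl}_k(K)\ \le\ \mathrm{Exc}_m(2K+3,\delta)+\delta+\eta\qquad\text{whenever}\qquad k\ge\exp\exp\frac{c_0(K+1)m}{\eta^2}.$$

The proof uses three lemmas, proved in Appendix A. The first turns slack into two random votes that no fixed set of ballots distinguishes.

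**Lemma 1.** *Let $\eta,\gamma\in(0,1)$ and $k\ge K(4/(\eta\gamma))^4$, and suppose $\mathrm{Sl}_k(K)>\eta$. Then there are $y$, $q$ and finitely valued random votes $p^+,p^-\in\mathcal B(q,K)$ such that $\mathbf E[\Phi(p^+,y)-\Psi(p^-,y)]\ge\mathrm{Sl}_k(K)-\eta$ and*
$$\mathbf E\,|p^+(T)-p^-(T)|\le\gamma\qquad\text{for every }T\subseteq\mathbf A.\tag{2}$$

The second lemma glues such votes into posteriors. Taking products of the prescribed marginals could cost a divergence of order $n$. The lemma achieves a cost that is independent of $n$.

**Lemma 2 (gluing).** *There is an absolute constant $c_1$ with the following property. Let $n\geq1$ and $\eta\in(0,1)$. Let $p^\pm\in\mathcal B(q,K)$ be finitely valued random votes that satisfy (2) with $\gamma=\exp(-\eta^{-2}e^{c_1(K+1)n})$. Draw an independent copy $(p_J^+,p_J^-)$ of the pair for every $J\subseteq[n]$. With probability at least $1-\eta$, there are distributions $\pi$ and $(\rho_J)_{J\subseteq[n]}$ on $\mathbf A^n$ such that, for every $J$:*

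- *$\mathrm{KL}(\rho_J\|\pi)\le2K+3$;*
- *the $i$-th marginal of $\rho_J$ is exactly $p_J^-$ if $i\in J$, and exactly $p_J^+$ if $i\notin J$.*

The third lemma shows that such posteriors defeat every certificate.

**Lemma 3.** *Let $r\geq2$ be an integer, $n=r^2m$, and $\mathcal J$ the set of subsets of $[n]$ of size $rm$. Suppose that examples $(x_i,y_i)_{i\le n}$, posteriors $\rho_J\in\mathcal B(\pi,K)$ and numbers $\varphi_J,\psi_J\in[0,1]$ satisfy, for every $J\in\mathcal J$,*
$$\Phi(p_{\rho_J}(x_i),y_i)=\varphi_J\ \text{ for } i\notin J,\qquad\Psi(p_{\rho_J}(x_i),y_i)=\psi_J\ \text{ for } i\in J.$$
*Then $\mathrm{Exc}_m(K,\delta)\ge\frac1{|\mathcal J|}\sum_{J\in\mathcal J}(\varphi_J-\psi_J)-\delta-\frac2r$.*

*Proof of Theorem 2.* Write $\sigma=\mathrm{Sl}_k(K)$. We may assume $\sigma>\eta$. Put $\eta'=\eta/3$, $r=\lceil2/\eta'\rceil$ and $n=r^2m\le49m/\eta^2$. Let $\gamma$ be the value in Lemma 2 for $n$ and $\eta'$. If $c_0$ is large enough, then $k\ge K(4/(\eta'\gamma))^4$, so Lemma 1 provides $y,q,p^\pm$.

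Draw the copies of Lemma 2, and let $V$ be the average of $\Phi(p_J^+,y)-\Psi(p_J^-,y)$ over $J\in\mathcal J$. Then $V\le1$ and $\mathbf EV\ge\sigma-\eta'$. Hence
$$\mathbf E\big[V\,\mathbf I[\text{the gluing succeeds}]\big]\ge\sigma-2\eta'>0,$$
and some successful draw has $V\ge\sigma-2\eta'$.

For this draw, take $\mathbf X=[n]$ and $\mathcal H=\mathbf A^n$, where the voter $(a_1,\dots,a_n)$ casts the ballot $a_i$ on input $i$. The vote $p_{\rho_J}(i)$ is then the $i$-th marginal of $\rho_J$. Lemma 3, applied to the examples $(i,y)$, gives $\mathrm{Exc}_m(2K+3,\delta)\ge\sigma-3\eta'-\delta$. ∎

### 3.2 A Characterization of the Bounds That Ignore the Output Space

Let $\mathfrak F$ be any family of pairs $(\Phi,\Psi)$, each with its own $\mathbf A$ and $\mathbf Y$. A typical family has one pair for every number of labels. Theorems 1 and 2 give the identity
$$\sup_{K,\delta}\ \limsup_{m\to\infty}\ \sup_{\mathfrak F}\mathrm{Exc}_m(K,\delta)\ =\ \sup_K\ \lim_{k\to\infty}\ \sup_{\mathfrak F}\mathrm{Sl}_k(K).$$
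The next theorem describes when this common value is zero.

**Theorem 3 (characterization).** *The following are equivalent.*

*(i) Certificates exist: $\sup_{\mathfrak F}\mathrm{Exc}_m(K,\delta)\to0$ as $m\to\infty$, for all $K$ and $\delta$.*

*(ii) A PAC-Bayesian theorem holds: there is a function $R(m,K,\delta)\geq 0$, nondecreasing in $K$ and tending to $0$ as $m\to\infty$, such that for every pair in $\mathfrak F$ and all $\mathbf X,\mathcal H,\pi,D$, with probability at least $1-\delta$,*
$$\forall\rho,\qquad\Phi_D(\rho)\le\Psi_S(\rho)+R\big(m,\mathrm{KL}(\rho\|\pi),\delta\big).$$

*(iii) Boundedly many voters suffice: $\sup_{\mathfrak F}\mathrm{Sl}_k(K)\to0$ as $k\to\infty$, for all $K$.*

*(iv) Boundedly many classes suffice: for all $K$ and $\varepsilon\in(0,1)$ there is an integer $Q_0$ such that, for every pair in $\mathfrak F$ and all $y,q$, some partition $\mathcal P$ of $\mathbf A$ into at most $Q_0$ cells satisfies*
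$$\Phi(p,y)\le\Psi(p',y)+\varepsilon\quad\text{whenever } p,p'\in\mathcal B(q,K)\text{ and }\sum_{T\in\mathcal P}|p(T)-p'(T)|\le\frac1{Q_0}.$$

*Proof.* For (ii)⇒(i), take $U=\Psi_S(\rho)+R(m,K,\delta)$. The implication (i)⇒(iii) is Theorem 2. For (iii)⇒(ii), apply Theorem 1 with $k=\lceil\sqrt m\rceil$ to every integer radius $j\geq1$, with confidence parameter $\delta/(j(j+1))$. Take a union bound, and use $j=\lfloor\mathrm{KL}(\rho\|\pi)\rfloor+1$.

*(iv)⇒(iii).* Put $\eta=\varepsilon$ and $\gamma=\varepsilon/Q_0^2$, and take $k$ as in Lemma 1. If the slack exceeds $\varepsilon$, the lemma provides $y,q,p^\pm$. By Markov's inequality, $\sum_{T\in\mathcal P}|p^+(T)-p^-(T)|\le1/Q_0$ with probability at least $1-\varepsilon$. Hence $\mathbf E[\Phi(p^+,y)-\Psi(p^-,y)]\le2\varepsilon$, and the slack is at most $3\varepsilon$.

*(iii)⇒(iv).* Choose $k$ such that the slack is at most $\varepsilon$ throughout $\mathfrak F$, and let $g$ be optimal for $y,q$. Put $\Lambda=e^{(K+1)k/\varepsilon}$ and $\beta=\varepsilon\Lambda^{-k}$.

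For a partition $\mathcal P$, let $\hat g$ be the conditional expectation of $g$ under $q^k$, given the cells of the $k$ ballots. Start from the trivial partition. As long as some box satisfies $|\mathbf E_{q^k}(g-\hat g)\mathbf I_{T_1\times\dots\times T_k}|>\beta$, refine $\mathcal P$ by $T_1,\dots,T_k$. Each step increases $\mathbf E\hat g^2\leq1$ by at least $\beta^2$, so the process stops with at most $2^{k/\beta^2}$ cells.

Since $x\ln x\ge-1/e$, every $p\in\mathcal B(q,K)$ and every $\Lambda>1$ satisfy
$$\mathbf E_p\ln_+\frac pq\le K+\frac1e,\qquad\text{and hence}\qquad p\{p>\Lambda q\}\le\frac{K+1}{\ln\Lambda}.\tag{3}$$
Let $f=(p/q)\,\mathbf I[p\le\Lambda q]$. The measure $(fq)^k$ lies below $p^k$ and misses mass at most $\varepsilon$. Moreover, $f/\Lambda$ is an average of indicator functions. Therefore $|g[p]-\hat g[p]|\le\Lambda^k\beta+\varepsilon=2\varepsilon$.

Finally, $|\hat g[p]-\hat g[p']|\le k\sum_{T\in\mathcal P}|p(T)-p'(T)|$. With $Q_0\ge\max(2^{k/\beta^2},k/\varepsilon)$, this gives (iv) with $6\varepsilon$ in place of $\varepsilon$. ∎

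**Remark 1.** Inequality (1) holds example by example. So once a family has a certificate for i.i.d. data, however it was obtained, every PAC-Bayesian theorem for bounded losses transfers to it up to the slack. This includes theorems for dependent data.

### 3.3 The Number of Voters Is Optimal

The double exponential in Theorem 2 cannot be improved.

**Theorem 4.** *For every $K>0$ and $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large enough $m$, some statistic $\Phi$ satisfies, with $\Psi=\Phi$,*
$$\mathrm{Exc}_m(K,\delta)\le\varepsilon+\sqrt{\frac{\ln(1/\delta)}{2m}}\quad\text{for all }\delta,\qquad\text{and}\qquad\mathrm{Sl}_k(\ln2)\ge1-\varepsilon\quad\text{for all }k\le\exp\exp(cm).$$

The proof is in Appendix B. The statistic is a convex function of the vote truncated at $1$, like the ramp loss of a margin. Thus tuples of voters find every bound that exists, but they can need doubly exponentially more examples than the best certificate.

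## 4 Specializations to Multiclass and Multilabel Prediction

Theorem 3 turns the existence of a bound into a testing problem on a single example. For negative results we use the following consequence of Definition 1. If $p,p_1,\dots,p_N\in\mathcal B(q,K)$, then
$$\mathrm{Sl}_k(K)\ \ge\ \min_j\Phi(p_j,y)-\Psi(p,y)-\mathrm{TV}\Big(\frac1N\sum_jp_j^k,\ p^k\Big).\tag{4}$$

**The margin of a unit-norm feature map.** This margin is not an expectation over single voters. With three classes and $y=1$, a ballot for class $2$ and a ballot for class $3$ both have margin $-1$, whereas their even mixture has margin $-1/2$.

The margin is, however, $2$-Lipschitz in $\mathbf E_{a\sim p}Y(a)$, and $k$ ballots estimate this vector with mean error at most $1/\sqrt k$. Let $\Phi=\Psi=\phi(M)$ with $\phi$ an $L$-Lipschitz function. Taking for $g$ the value of $\Phi$ at the empirical vote gives $\mathrm{Sl}_k(K)\le4L/\sqrt k$. Both moments therefore admit bounds independent of the output space. This recovers the qualitative content of Theorem 3 of Laviolette et al. (2014), though not its rate.

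**Two confidence scores for $Q$ classes.** Let $u$ be the uniform distribution on $\mathbf A=[Q]$, and take $\Psi=\Phi$.

The normalized entropy $\Phi(p)=H(p)/\ln Q$ admits a bound independent of $Q$. Indeed, let $q'=(q+u)/2$. For $p\in\mathcal B(q,K)$ we have $H(p)=\mathbf E_p\ln(1/q')-\mathrm{KL}(p\|q')$ and $\mathrm{KL}(p\|q')\le K+\ln2$. The choice $g=\ln(1/q')/\ln(2Q)$ then gives $\mathrm{Sl}_1(K)\le(K+2)/\ln Q$. For bounded $Q$, the mean entropy of the empirical vote converges uniformly as $k\to\infty$. Hence (iii) holds.

This example shows that the loss must be allowed to depend on $q$. Without knowing $q$, boundedly many ballots cannot distinguish $u$ from the uniform distribution on $\sqrt Q$ random classes, although $\Phi$ equals $1$ on the first and $1/2$ on the second.

In contrast, $\Phi(p)=\mathrm{TV}(p,u)$ admits no such bound. For even $Q$, apply (4) with $p=q=u$ and with the $p_j$ uniform on the subsets of size $Q/2$. The two laws of $k$ ballots agree conditionally on there being no repetition. So $\mathrm{Sl}_k(\ln2)\ge1/2-k^2/Q$, and (iii) fails.

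**Multilabel prediction.** Let $\mathbf A=\mathbf Y=\{0,1\}^Q$, and let $M_j=2\Pr_{a\sim p}(a_j=y_j)-1$ be the margin of label $j$. When it is positive, the margin of Laviolette et al. (2014) equals $\frac2Q\min_jM_j$. One may therefore hope to bound $\Phi=\mathbf I[\min_jM_j\le0]$ by $\Psi=\mathbf I[\min_jM_j<1/2]$, independently of $Q$.

No certificate does so. Let $p=q$ make each label correct independently with probability $3/4$, and let $p_j$ lower this probability to $1/4$ for label $j$ only. Then $\mathrm{KL}(p_j\|p)=\frac12\ln3<1$, and the $\chi^2$ divergence of the mixture in (4) from $p^k$ is $((7/3)^k-1)/Q$. Hence $\sup_Q\mathrm{Sl}_k(1)=1$ for every $k$.

## 5 Specialization to Prediction with Candidate Sets

In parsing or reranking, each input comes with its own set $C\ni y$ of candidate outputs. When arbitrary candidate sets are allowed, the number of voters needed for margin bounds becomes linear in $m$.

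Assume that the scores lie in $[0,1]$. We treat $(y,C)$ as the label, put $f_c=s(\cdot,y)-s(\cdot,c)$, and use the margin $M=\min_{c\in C\setminus\{y\}}\mathbf E_pf_c$. Let $\Phi=\mathbf I[M\le0]$. A superscript $\theta\in(0,1]$ refers to $\Psi=\mathbf I[M\le\theta]$.

**Definition 3 (effective number of competitors).** $\mathcal N=\mathcal N_\theta(K)$ is the least number $\mathcal N\ge1$ with the following property. For all $y,C,q$, there is a measure $\lambda$ on $C\setminus\{y\}$ of total mass at most $\mathcal N$ such that
$$\lambda\{c:\mathbf E_pf_c\le\theta/2\}\ge1\qquad\text{for every }p\in\mathcal B(q,K)\text{ with }M\le0.$$

The counting measure shows that $\mathcal N\le|\mathbf Y|$.

**Theorem 5.** *(a) For every $k$, $\ \mathrm{Sl}^\theta_k(K)\le4\mathcal Ne^{-k\theta^2/32}$.*

*(b) If $m\le(\ln\mathcal N)/90$, then $\mathrm{Exc}^{\theta/2}_m(K,1/4)\ge1/2$.*

*Proof.* (a) Let $\hat p$ be the empirical vote of $k$ ballots, and let $g$ indicate the event $\lambda\{c:\mathbf E_{\hat p}f_c\le3\theta/4\}\ge1/2$. By Hoeffding's inequality, a deviation of $\mathbf E_{\hat p}f_c$ by $\theta/4$ in a given direction has probability at most $\gamma=e^{-k\theta^2/32}$.

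If $M\le0$, Markov's inequality shows that, with probability at least $1-2\gamma$, half of the $\lambda$-mass of the set in Definition 3 is counted. So $g[p]\ge1-2\gamma$. If $M>\theta$, the expected mass counted is at most $\mathcal N\gamma$, so $g[p]\le2\mathcal N\gamma$. The slack is therefore at most $2\gamma+2\mathcal N\gamma$.

(b) Let $n=64m$, so that $\mathcal N>4^n$. By linear programming duality, there are $y,C,q$ and a finitely supported distribution $\nu$ on $\{p\in\mathcal B(q,K):M\le0\}$ such that
$$\nu\{p:\mathbf E_pf_c\le\theta/2\}<4^{-n}\qquad\text{for every }c\in C\setminus\{y\}.$$
Draw $p_J\sim\nu$ independently for $J\subseteq[n]$, and let $c_J$ be a competitor with $\mathbf E_{p_J}f_{c_J}\le0$. By a union bound, some draw satisfies $\mathbf E_{p_J}f_{c_{J'}}>\theta/2$ for all $J\ne J'$.

We now select competitors example by example, in the manner of Feldman (2016). Take the constant voters $\mathcal H=\mathbf A$, with $\pi=q$ and $\rho_J=p_J$. Give input $i\in[n]$ the output $y$ and the candidates $\{y\}\cup\{c_J:i\notin J\}$. The margin of $\rho_J$ is at most $0$ for $i\notin J$, and exceeds $\theta/2$ for $i\in J$. Lemma 3 with $r=8$ concludes. ∎

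Part (a) and Theorem 1 bound the risk by the empirical margin loss plus
$$O\left(\sqrt{\frac{(K+1)\,\theta^{-2}\ln(4\mathcal Nm)+\ln(1/\delta)}m}\right).$$
This is a bound in the style of Schapire et al. (1998), with $\mathcal N$ in place of the number of outputs. Part (b) shows that, at margin $\theta/2$, no certificate avoids $\Omega(\ln\mathcal N)$ examples. In particular, if $m$ examples give excess below $1/2$ at margin $\theta/2$ and $\delta=1/4$, then $O((m+\ln(1/\varepsilon))/\theta^2)$ voters give slack $\varepsilon$ at margin $\theta$.

## 6 Conclusion

An approximate representation by tuples of voters is necessary as well as sufficient for a PAC-Bayesian bound that is independent of the output space. The number of voters is doubly exponential in the sample size in the worst case, and linear for margin bounds with candidate sets.

Our results are worst-case over the set of voters, and concern certificates that hold simultaneously on a KL ball. They do not restrict hold-out bounds, or guarantees for votes drawn from a hyper-posterior (Zantedeschi et al., 2021; Bastian et al., 2026). We do not claim that the dependence on $K$ and $\eta$ in Theorem 2 is optimal. It also remains open to characterize the families that attain the rate $\sqrt{\mathrm{KL}/m}$.

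## Appendix

## A The Lemmas Behind Theorem 2

Below, $H$ and $I$ denote Shannon entropy and mutual information.

### Proof of Lemma 1

Write $\sigma=\mathrm{Sl}_k(K)$. The expression inside the positive part in Definition 1 is affine and continuous in $g$, which ranges over a compact convex set. By the minimax theorem, there are $y,q$ and finitely supported distributions $\mu^\pm$ on $\mathcal B(q,K)$ such that
$$\mathbf E_{\mu^+}\Phi-\mathbf E_{\mu^-}\Psi-\mathrm{TV}(P_k^+,P_k^-)\ge\sigma-\frac\eta2,\qquad\text{where }P_t^\pm=\mathbf E_{p\sim\mu^\pm}\,p^t.\tag{5}$$

Draw a uniform sign $b$, then $p\sim\mu^b$, then i.i.d. ballots $a_1,a_2,\dots$ from $p$. By exchangeability,
$$\sum_{t=0}^{k-1}I(a_{t+1};a_{t+2}\mid a_1,\dots,a_t)=H(a_1)-H(a_{k+1}\mid a_1,\dots,a_k)\le I(p;a_1)\le K.$$
Fix $t<k$ whose term is at most $K/k$. For a history $\mathbf a\in\mathbf A^t$, let $I(\mathbf a)$ be the mutual information of the next two ballots given this history. Pinsker's inequality gives, for every $T\subseteq\mathbf A$,
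$$\mathbf{Var}\big(p(T)\mid\mathbf a\big)=\mathbf{Cov}\big(\mathbf I_T(a_{t+1}),\mathbf I_T(a_{t+2})\mid\mathbf a\big)\le\sqrt{I(\mathbf a)}.\tag{6}$$

Let $w=\min(P_t^+,P_t^-)$. When $w(\mathbf a)>0$, let $p_{\mathbf a}^\pm$ be independent, with the laws of $p$ given $\mathbf a$ and $b=\pm$. Set
$$\Gamma(\mathbf a)=\mathbf E\big[\Phi(p_{\mathbf a}^+,y)-\Psi(p_{\mathbf a}^-,y)\big],\qquad d(\mathbf a)=\max_T\mathbf E\,|p_{\mathbf a}^+(T)-p_{\mathbf a}^-(T)|.$$
We have $\Phi\le1$, $\Psi\ge0$ and $\mathrm{TV}(P_t^+,P_t^-)\le\mathrm{TV}(P_k^+,P_k^-)$. So (5) implies $\sum_{\mathbf a}w(\mathbf a)\Gamma(\mathbf a)\ge\sigma-\eta/2$.

Next, compare both $p^\pm_{\mathbf a}(T)$ with $\mathbf E[p(T)\mid\mathbf a]$, and use $w\le P_t^\pm$ and (6). This yields
$$w(\mathbf a)d(\mathbf a)\le2\Pr(\mathbf a)\max_T\mathbf E\Big[\big|p(T)-\mathbf E[p(T)\mid\mathbf a]\big|\ \Big|\ \mathbf a\Big]\le2\Pr(\mathbf a)\,I(\mathbf a)^{1/4}.$$
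By Jensen's inequality, $\sum_{\mathbf a}w(\mathbf a)d(\mathbf a)\le2(K/k)^{1/4}\le\eta\gamma/2$.

Consequently $\sum_{\mathbf a}w(\mathbf a)\big(\Gamma(\mathbf a)-d(\mathbf a)/\gamma\big)\ge\sigma-\eta>0$. Since $w$ has mass at most $1$, some history satisfies $\Gamma(\mathbf a)-d(\mathbf a)/\gamma\ge\sigma-\eta$. For this history, $\Gamma(\mathbf a)\ge\sigma-\eta$ and $d(\mathbf a)\le\gamma\Gamma(\mathbf a)\le\gamma$. Take $p^\pm=p^\pm_{\mathbf a}$. ∎

### Proof of Lemma 2

We may restrict $\mathbf A$ to the support of $q$. Set
$$N=2^n,\quad\zeta=\frac1{6n},\quad\Lambda=e^{(K+1)/\zeta},\quad L=1+\frac\Lambda\zeta,\quad\xi=\frac\zeta{n\Lambda},\quad R=\Big\lceil\frac{4N\ln L}{\eta^2\xi^2}\Big\rceil.$$
If $c_1$ is large enough, then $\gamma\le\eta\zeta/(2NL^{2RN})$.

**Step 1: rounding the densities.** For $p\in\mathcal B(q,K)$, let $f_p(a)$ be $p(a)/q(a)$ rounded down to a multiple of $\zeta$ when this ratio is at most $\Lambda$, and $0$ otherwise. Then $f_p$ takes at most $L$ values, and (3) gives
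$$f_p\,q\le p,\qquad\mathbf E_qf_p\ge1-2\zeta,\qquad\mathbf E_q\,f_p\ln_+f_p\le K+1/e.\tag{7}$$

**Step 2: making the densities nearly independent.** Let $\omega$ consist of $RN+1$ independent copies $(p_j^+,p_j^-)$ of the pair. Draw $a\sim q$ independently of $\omega$, and put $F_j=(f_{p_j^+}(a),f_{p_j^-}(a))$.

By exchangeability, $H_j=H(F_l\mid F_1,\dots,F_j,\omega)$ is the same for all $l>j$. The sequence $(H_j)$ is thus nonincreasing, and it lies in $[0,2\ln L]$. So some $r\in\{0,N,\dots,(R-1)N\}$ satisfies $H_r-H_{r+N}\le2\ln L/R$.

Call $\tau(a)=(F_1,\dots,F_r)$ the *type* of $a$. Index the next $N$ pairs by the subsets $J\subseteq[n]$. These are the copies in the statement, and we write $f_J^\pm=f_{p_J^\pm}$.

Given $\omega$, let $P_\omega$ be the law of $(\tau,(F_J)_J)$. Let $P'_\omega$ have the same marginals $(\tau,F_J)$, but with the $F_J$ independent given $\tau$. By the chain rule,
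$$\mathbf E_\omega\,\mathrm{KL}(P_\omega\|P'_\omega)=\sum_{j=0}^{N-1}(H_r-H_{r+j})\le\frac{2N\ln L}R\le\frac{\eta^2\xi^2}2.$$
Pinsker's inequality then gives $\mathbf E_\omega\mathrm{TV}(P_\omega,P'_\omega)\le\eta\xi/2$.

The type partitions $\mathbf A$ into at most $L^{2RN}$ cells, and this partition is independent of the pairs indexed by $J$. By (2), the sum over cells $\sum_T|p_J^+(T)-p_J^-(T)|$ has mean at most $\eta\zeta/(2N)$. By Markov's inequality, with probability at least $1-\eta$,
$$\mathrm{TV}(P_\omega,P'_\omega)\le\xi\qquad\text{and}\qquad\sum_{\text{cells }T}|p_J^+(T)-p_J^-(T)|\le\zeta\ \text{ for all }J.\tag{8}$$
We fix such an $\omega$ for the rest of the proof.

**Step 3: one weight for each $J$.** On a new probability space, draw $\tau$ with the law of the type. Given $\tau$, draw $2N$ independent variables $V_J^\pm$, where $V_J^\pm$ has the conditional law of $f_J^\pm(a)$ given the type. Put $v_J^\pm=\mathbf E[V_J^\pm\mid\tau]$ and
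$$W_J=\frac{V_J^+V_J^-}{\max(v_J^+,v_J^-)},\qquad\text{with }0/0=0.$$
Then $\mathbf E[W_J\mid\tau]=\min(v_J^+,v_J^-)$ and $\mathbf E[W_J\mid\tau,V_J^\pm]\le V_J^\pm$. By (7) and (8),
$$\mathbf EW_J=\sum_{\text{cells }T}\min\big((f_J^+q)(T),(f_J^-q)(T)\big)\ge1-5\zeta.\tag{9}$$
Moreover, $\ln_+W_J\le\ln_+V_J^++\ln_+V_J^-+\ln_+\big(1/\max(v_J^+,v_J^-)\big)$. Multiply by $W_J$ and take expectations, using (7) for the first two terms and $x\ln_+(1/x)\le1/e$ for the third. We obtain
$$\mathbf E\,W_J\ln_+W_J\le2K+3/e.\tag{10}$$

**Step 4: one ballot for each input.** Let $b(i,J)$ be the sign $-$ if $i\in J$, and $+$ otherwise. Define
$$Z_i=\Big(\tau,\big(V_J^{b(i,J)}\big)_J\Big),\qquad\Pi_i(a)=\Big(\tau(a),\big(f_J^{b(i,J)}(a)\big)_J\Big).$$
The law of $Z_i$ and the law of $\Pi_i(a)$ for $a\sim q$ are the images of $P'_\omega$ and $P_\omega$ under the same map. By (8) and maximal coupling, we can generate a ballot $a_i$ from $Z_i$ and fresh randomness, in such a way that $a_i\sim q$ and the event $G_i=\{\Pi_i(a_i)=Z_i\}$ has probability at least $1-\xi$.

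Given $\tau$, the variable $V_J^{-b(i,J)}$ is independent of $(Z_i,a_i)$. Therefore
$$\mathbf E[W_J\mid Z_i,a_i]\le V_J^{b(i,J)}\le\Lambda.\tag{11}$$

Let $\pi'$ be the law of $(a_1,\dots,a_n)$, let $G=\bigcap_iG_i$, and define a measure on $\mathbf A^n$ by
$$\rho'_J(\cdot)=\mathbf E\big[W_J\,\mathbf I_G\,\mathbf I[(a_1,\dots,a_n)\in\cdot\,]\big].$$
On $G_i$ we have $V_J^{b(i,J)}=f_J^{b(i,J)}(a_i)$. So by (11), the $i$-th marginal of $\rho'_J$ is at most $f_J^{b(i,J)}q\le p_J^{b(i,J)}$. By (9) and (11), the mass of $\rho'_J$ is at least $1-5\zeta-n\Lambda\xi=1-1/n$. Finally, $\rho'_J/\pi'$ is a conditional expectation of $W_J\mathbf I_G$, so Jensen's inequality and (10) give
$$\sum\rho'_J\ln(\rho'_J/\pi')\le2K+3/e.$$

**Step 5: making the marginals exact.** Let $\varepsilon_J\le1/n$ be the missing mass of $\rho'_J$. For each $i$, the difference between $p_J^{b(i,J)}$ and the $i$-th marginal of $\rho'_J$ is a nonnegative measure of mass $\varepsilon_J$. Let $\rho''_J$ be $\varepsilon_J$ times the product of these $n$ measures after normalization, or $0$ if $\varepsilon_J=0$. Then $\rho_J=\rho'_J+\rho''_J$ has the required marginals.

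Put $\pi=\frac12\pi'+\frac1{2N}\sum_J\rho_J$. Since $\pi\ge\frac12\pi'+\frac1{2N}\rho''_J$, the log-sum inequality gives
$$\mathrm{KL}(\rho_J\|\pi)\le\sum\rho'_J\ln\frac{2\rho'_J}{\pi'}+\varepsilon_J\ln(2N)\le2K+\frac3e+\ln2+\varepsilon_Jn\ln2\le2K+3.\qquad∎$$

### Proof of Lemma 3

Let $U$ be any certificate. Draw $J$ uniformly from $\mathcal J$, and let $D_J$ be uniform on the examples indexed by $J$. Draw $m$ indices independently and uniformly from $J$, and let $S\sim D_J^m$ be the resulting sample.

Given these indices, $J$ is uniform among the sets of $\mathcal J$ that contain them. Let $J'$ be a conditionally independent copy of $J$. Then $(S,J')$ and $(S,J)$ have the same law.

At most $m$ elements of $J$ were sampled, and each of the others lies in $J'$ with probability at most $rm/n=1/r$. Hence $\mathbf E\,|J\cap J'|/|J|\le2/r$. Also,
$$\Phi_{D_J}(\rho_{J'})\ge\varphi_{J'}-|J\cap J'|/|J|.$$
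The certificate is valid under $D_J$ for all posteriors at once, so it applies to $\rho_{J'}$. Thus
$$\mathbf E\,U(S,\rho_J)=\mathbf E\,U(S,\rho_{J'})\ge\mathbf E\,\Phi_{D_J}(\rho_{J'})-\delta\ge\mathbf E\varphi_J-\frac2r-\delta.$$
Since $\Psi_{D_J}(\rho_J)=\psi_J$, one of the pairs $(D_J,\rho_J)$ witnesses the claimed excess. ∎

## B Proof of Theorem 4

Fix the constants $\alpha=\varepsilon/12$, $\Lambda=e^{(K+1)/\alpha^2}$, $r=\lceil\Lambda/\alpha^4\rceil$ and $\kappa=1/r$. For a constant $c$ chosen at the end, put
$$k=\lceil\exp\exp(cm)\rceil,\qquad d=k^4,\qquad N=\lceil e^k\rceil,\qquad R=\lceil32\kappa^{-2}\ln d\rceil.$$
Let $\mathbf A=[d]\times\{\pm1\}$, with uniform distribution $u$. Draw independent uniform words $w_1,\dots,w_N\in\{\pm1\}^d$, and put $\chi_l(j,b)=b\,w_l(j)$. The statistic ignores the label:
$$\Phi(p)=\min\Big\{1,\ \max\Big\{\max_l\mathbf E_p\chi_l,\ \frac{G(p)}\alpha\Big\}\Big\},\qquad G(p)=\frac{\mathrm{KL}(p\|u)}{\ln(2d)}.$$

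**Step 1: the slack is large.** The votes $p_l=(1+\chi_l)u$ lie in $\mathcal B(u,\ln2)$. They satisfy $\Phi(p_l)=1$, whereas $\Phi(u)=0$. Moreover,
$$1+\mathbf E\,\chi^2\Big(\frac1N\sum_lp_l^k\,\Big\|\,u^k\Big)=\frac1{N^2}\sum_{l,l'}\mathbf E\Big(1+\frac{\langle w_l,w_{l'}\rangle}d\Big)^k\le\frac{2^k}N+e^{k^2/(2d)}\longrightarrow1.$$
By (4), $\mathrm{Sl}_k(\ln2)\ge1-\varepsilon$ with probability tending to $1$ as $m\to\infty$.

**Step 2: a coupling correlates few words.** Call a measure $\mu$ on $\mathbf A^2$ *light* if its mass is at most $1$ and all atoms of its two marginals are at most $d^{-1/2}$. Put $\Theta(\mu)=\sum_{j,b,b'}bb'\mu((j,b),(j,b'))$. We claim that, with probability tending to $1$, every light $\mu$ has a set of at most $2R$ exceptional indices such that all other $l,l'$ satisfy
$$\big|\mu(\chi_l\otimes\chi_{l'})-\mathbf I[l=l']\,\Theta(\mu)\big|\le\kappa.\tag{12}$$

Let $Z_{ll'}(j,j')=w_l(j)w_{l'}(j')-\mathbf I[l=l',\,j=j']$. The difference in (12) is the $\mu$-integral of $bb'Z_{ll'}(j,j')$. If the claim fails for $\mu$, we can greedily choose $R$ violating pairs $(l_t,l'_t)$ with disjoint index sets. There are then signs $\sigma_t$ such that $\bar Z=\frac1R\sum_t\sigma_tZ_{l_tl'_t}$ satisfies $\mu(|\bar Z|)>\kappa$.

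Since $|\bar Z|\le1$, the pairs $(j,j')$ with $|\bar Z(j,j')|\ge\kappa/2$ carry mass at least $\kappa/2$. The pairs that involve a given element of $[d]$ carry mass at most $4d^{-1/2}$. So we can greedily find $T=\lceil\kappa\sqrt d/16\rceil$ pairs with $|\bar Z(j,j')|\ge\kappa/2$ whose sets $\{j,j'\}$ are disjoint.

For any fixed choice of indices, signs and pairs, the $RT$ variables $Z_{l_tl'_t}(j,j')$ are independent, centered and bounded by $1$. Hoeffding's inequality and a union bound show that the claim fails with probability at most
$$(2N^2)^R\,d^{2T}\big(2e^{-R\kappa^2/8}\big)^T\le(2N^2)^R\,(2/d^2)^T.$$
This tends to $0$, because $R\ln N=O(d^{1/4}\ln d)$ and $T=\Omega(\sqrt d)$. For large $m$, we fix words that satisfy the conclusions of Steps 1 and 2.

**Step 3: reduction to inner products.** Fix $\mathbf X,\mathcal H,\pi$ and inputs $x_1,\dots,x_m$. Draw $h\sim\pi$, then independent ballots $a_i\sim h(x_i)$. Inner products below are taken in $L^2$ of this joint law. Put
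$$q_i=p_\pi(x_i),\qquad q'_i=\frac{q_i+u}2,\qquad B_i=\{a:q_i(a)>d^{-1/2}\},$$
and define the following functions, all bounded by $1$:
$$v_{il}=\chi_l(a_i)\,\mathbf I[a_i\notin B_i],\qquad v_i=\frac{\ln\big(q'_i(a_i)/u(a_i)\big)}{\ln(2d)}.$$

Let $\rho\in\mathcal B(\pi,K)$, with density $f_\rho=\rho(h)/\pi(h)$ and votes $p^{(i)}=p_\rho(x_i)$. For large $m$,
$$0\le G(p^{(i)})-\langle f_\rho,v_i\rangle=\frac{\mathrm{KL}(p^{(i)}\|q'_i)}{\ln(2d)}\le\frac{K+1}{\ln(2d)}\le\alpha^2.$$
We also have $u(B_i)\le(2d)^{-1/2}$, so that $\mathrm{KL}(p^{(i)}\|u)\ge\frac12p^{(i)}(B_i)\ln(2d)-\ln2$. Hence, for large $m$, $G(p^{(i)})\le\alpha$ implies $p^{(i)}(B_i)\le3\alpha$. If instead $G(p^{(i)})>\alpha$, then $\Phi(p^{(i)})=1$. In both cases, $\Phi(p^{(i)})$ is within $3\alpha$ of
$$\min\Big\{1,\ \max\Big\{0,\ \max_l\langle f_\rho,v_{il}\rangle,\ \frac{\langle f_\rho,v_i\rangle}\alpha\Big\}\Big\}.\tag{13}$$

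**Step 4: a small cover.** For all $i,i'\le m$, the law of $(a_i,a_{i'})$ restricted to $B_i^c\times B_{i'}^c$ is light. By Step 2, there are a set $E$ of at most $2Rm^2$ indices and numbers $\Theta_{ii'}$, none depending on $\rho$, such that
$$\big|\langle v_{il},v_{i'l'}\rangle-\mathbf I[l=l']\,\Theta_{ii'}\big|\le\kappa\qquad\text{for }l,l'\notin E.\tag{14}$$
Let $\mathcal V_1$ consist of the $v_i$ and the $v_{il}$ with $l\in E$. Let $\mathcal V_2$ consist of the other $v_{il}$.

Put $f=f_\rho\mathbf I[f_\rho\le\Lambda]$. Then $\|f\|_2^2\le\Lambda$, and (3) gives $\|f_\rho-f\|_1\le\alpha^2$. For each $e\in\{1,2\}$, there is a sum $f_e$ of at most $r$ terms $\pm\alpha^2v$, with $v\in\mathcal V_e$, such that
$$|\langle f-f_e,v\rangle|\le\alpha^2\qquad\text{for all }v\in\mathcal V_e.$$
Indeed, start from $0$, and add a violating $v$ with the appropriate sign as long as one exists. Each step lowers $\|f-f_e\|_2^2$ by at least $\alpha^4$.

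There are at most $(2|\mathcal V_1|+1)^r$ possibilities for $f_1$. Write $f_2=\alpha^2\sum_t\sigma_tv_{i_tl_t}$. By (14), for $l\notin E$, the number $\langle f_2,v_{il}\rangle$ is within $\alpha^2r\kappa=\alpha^2$ of $\alpha^2\sum_{t:\,l_t=l}\sigma_t\Theta_{i_ti}$.

So the $m$ numbers $\max\{0,\max_{l\notin E}\langle f_\rho,v_{il}\rangle\}$ are determined within $3\alpha^2$ by the signs $\sigma_t$, the indices $i_t$, and the pattern of equalities among the $l_t$. The values of the $l_t$ are not needed. This leaves at most $(2mr+1)^r$ possibilities.

These data and $f_1$ determine (13) within $2\alpha$. As $\rho$ ranges over $\mathcal B(\pi,K)$, the vectors $(\Phi(p^{(i)}))_{i\le m}$ therefore have a cover in the sup norm, at scale $5\alpha$, whose log-cardinality is
$$O(\ln m+\ln\ln d)=O(\ln m+cm).$$
The implied constants depend only on $K$ and $\varepsilon$. Choose $c$ so that the log-cardinality is at most $\alpha^2m/2$ for large $m$.

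By the finite class lemma, the Rademacher average of these vectors is at most $6\alpha$ on every sample. Symmetrization gives
$$\mathbf E_S\sup_{\rho\in\mathcal B(\pi,K)}\big(\Phi_D(\rho)-\Phi_S(\rho)\big)\le12\alpha=\varepsilon.$$
By McDiarmid's inequality, $U=\Phi_S(\rho)+\varepsilon+\sqrt{\ln(1/\delta)/(2m)}$ is a certificate. ∎
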